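# The Sharp Privacy–Communication–Accuracy Trade-off of Federated Learning with Many Clients and Small Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated learning (FL) over wireless links is usually designed by fixing a compressor and minimizing an upper bound on its error. This leaves open what the best protocol could achieve. We determine that limit for each individual learning problem, as the number of clients grows. Records are i.i.d. on a finite alphabet, and the loss is smooth, possibly non-convex, with a nondegenerate stationary point in $\mathbb R^d$. Client $i$ has $n_i$ records, a zero-concentrated differential privacy budget $\rho_i\le1$, and $b_i$ nats on its own uplink.

We show that the local minimax squared gradient norm, over all interactive protocols, equals the value of a log-determinant convex program up to a factor $1+o(1)$, provided that $\rho_i\log(en_i/\rho_i)\to0$ and $b_i\gg\log^2(en_idb_i/\rho_i)$. The error factors do not depend on the loss, the distribution or the alphabet size. The key step shows that privacy forces every source to obey the Gaussian rate–distortion bound. In the same regime, preconditioned random sparsification with square-root clipping is optimal up to an absolute constant. For symmetric isotropic gradients of constant norm, we solve the program and its airtime allocation in closed form. No computational efficiency is claimed.

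## I. Introduction

A client in wireless FL spends two limited resources: uplink capacity and the privacy of its records. Wei et al. [1] proposed to economize on both at once. Their clients keep a random fraction $s$ of the gradient, shrink the clipping threshold by $\sqrt s$, and add Gaussian noise. A scheduler then allocates channels among clients with unequal budgets by minimizing a convergence bound. Since that bound concerns one algorithm, it cannot say whether random sparsification is the right compressor, or how much accuracy one more bit can buy.

Most existing limits are worst-case rates. The work in [2] found order-optimal schemes for mean and frequency estimation under joint privacy and bit constraints, with one record per client. The work in [3] studied exact optimality for averaging unit vectors in that setting. With several records per client, the works in [4] and [5] gave worst-case bounds for convex and non-convex learning. The work in [6] treated regression with unequal privacy budgets and no bit constraint.

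Finer results treat one constraint at a time. The works in [7] and [8] developed local minimax and efficiency theory for local privacy. The work in [9] proved that correlated Gaussian noise is nearly optimal for unbiased private mean estimation. The work in [10] bounded the trace of the Fisher information by a multiple of the mutual information. That bound is sharp for Gaussian data, but it involves the sub-Gaussian parameter of the score, which can greatly exceed its variance.

To our knowledge, no earlier result gives the leading constant under both constraints for general losses and distributions. Under the assumptions in the abstract, our contributions are as follows.

- We prove a non-asymptotic converse for the whole Fisher information matrix of any interactive protocol. Each client's contribution nearly obeys the sensitivity constraint of a Gaussian mechanism and the rate constraint of a Gaussian source. No central limit theorem is used, and the dimension may far exceed the number of records.
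- We construct an encoder that meets both constraints with vanishing relative loss, against a server that knows the codebook. This gives the sharp learning limit, attained in two rounds without knowing the distribution.
- We show that the mask, clip and perturb design of [1], with preconditioning, rotation and rounding added, attains this limit up to an absolute constant. For symmetric isotropic gradients of constant norm, the limit is optimized by a capped water-filling allocation of airtime.

Section II gives background and Section III the model. Section IV constructs the encoders. Section V presents the converse, the main theorem and the allocation rule. Section VI concludes, and the longer proofs are in the Appendix.

## II. Preliminaries

Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes absolute constants that may change between occurrences.

### A. Federated Learning

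Records are i.i.d. from a distribution $P$ with full support on a finite set $\mathcal Z$. The population loss is $F_P(w)=\mathbb E_Pf(w,z)$. The server must output a model $\hat w$ in a closed ball $\mathcal W\subset\mathbb R^d$.

**Assumption 1.** Each $f(\cdot,z)$ is three times continuously differentiable near $\mathcal W$. The function $F_P$ has exactly one stationary point $w^\star$ in $\mathcal W$. This point is interior, and $H=\nabla^2F_P(w^\star)$ is invertible.

Fix $g:\mathcal Z\to\mathbb R^{|\mathcal Z|-1}$ with $\mathbb E_Pg=0$ and $\mathbb E_Pgg^\top=I$. Its coordinates and the constant function form an orthonormal basis of $L^2(P)$. Every distribution on $\mathcal Z$ can be written as
$$P_\theta(z)=P(z)\bigl(1+\theta^\top g(z)\bigr),$$
and we put $F_\theta=F_{P_\theta}$. The per-record gradient $\psi(z)=\nabla f(w^\star,z)$ is centered. Hence $\psi=\Psi g$, where $\Psi=\mathbb E_P\psi g^\top$.

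### B. Differential Privacy

An output is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) [11] if its laws $p,p'$ on any two datasets differing in one record satisfy
$$D_\alpha(p\|p')=\frac1{\alpha-1}\log\int p^\alpha (p')^{1-\alpha}\le\rho\alpha\qquad\text{for all }\alpha>1 .$$
Adding $\mathcal N(0,I)$ noise to a statistic of Euclidean sensitivity $\sqrt{2\rho}$ is $\rho$-zCDP. Pure $\epsilon$-differential privacy implies $(\epsilon^2/2)$-zCDP. The integral above is jointly convex in $(p,p')$, and $D_\alpha$ is nondecreasing in $\alpha$.

### C. Gradient Sparsification

We sparsify at rate $s=m/d$ by applying a public uniformly random rotation and keeping $m$ coordinates. Call the resulting $m\times d$ matrix $\Gamma$. For fixed $x$, by [12, Lemma 2.2],
$$\Pr\{|\Gamma x|>2\sqrt s\,|x|\}\le e^{-m/2}.\tag{1}$$
The probability is zero if $m=d$.

## III. System Model

### A. Communication Model

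There are $U$ client types and $M$ clients of each type. A client of type $i$ has $n_i$ records and total budgets $\rho_i\in(0,1]$ and $b_i\ge1$.

A protocol runs for any finite number of slots and may use public and private randomness. In each slot one client, chosen from the history, transmits on its own link. Link noises are independent, and what the server receives is broadcast for free. The transcript $Y$ consists of these receptions, the public randomness and the channel states. Its likelihood factors over clients, so the datasets $\mathcal D_c$ are conditionally independent given $Y$.

**Definition 1.** A protocol is *admissible* if, for each client $c$ of type $i$,

1. $Y$ is $\rho_i$-zCDP with respect to the records of $c$;
2. $I(\mathcal D_c;Y)\le b_i$ under every $P_\theta$.

By the chain rule, the second condition holds if the client sends at most $b_i/\log2$ bits. It also holds if the Shannon capacities of its slots sum to at most $b_i$. Thus the converse covers adaptive scheduling, analog transmission and feedback. Our own protocols use one fixed-length, reliably delivered message per client.

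### B. Accuracy Model

As in [1], we measure the squared gradient norm. The local minimax risk at $P$ is
$$\mathcal R_M(r)=\inf_{\text{admissible protocols}}\ \sup_{|\theta|\le r/\sqrt M}M\,\mathbb E_\theta|\nabla F_\theta(\hat w)|^2 .$$
Our error terms are
$$\nu=\max_i\sqrt{\rho_i\log(en_i/\rho_i)},\qquad \omega=\max_i\frac{\log(en_idb_i/\rho_i)}{\sqrt{b_i}} .$$

### C. The Information Program

Let $\mathcal K(n,\rho,b)$ be the set of symmetric matrices $0\preceq K\prec I$ satisfying
$$-\tfrac12\log\det(I-K)\le b\tag{2}$$
and, for all $z,z'$,
$$(g(z)-g(z'))^\top K(I-K)^{-1}(g(z)-g(z'))\le2n\rho .\tag{3}$$
The matrix $K$ will be the fraction of a client's Fisher information that reaches the server. Write $\mathcal K_i=\mathcal K(n_i,\rho_i,b_i)$ and define
$$V=\inf\Bigl\{\operatorname{tr}(\Psi J^{-1}\Psi^\top):\ J=\sum_{i=1}^Un_iK_i\succ0,\ K_i\in\mathcal K_i\Bigr\}.\tag{4}$$

This is a convex program, and its value does not depend on the choice of $g$. The left sides of (2) and (3) are convex and vanish at $K=0$. Therefore
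$$t\,\mathcal K(n,\rho,b)\subseteq\mathcal K(n,t\rho,tb)\qquad(0<t\le1).\tag{5}$$
In particular, multiplying all budgets by $t$ increases $V$ by a factor of at most $1/t$.

## IV. Communication-Efficient Private Encoders

### A. Splitting the Gradient among Clients

A feasible point of (4) tells each type which share of the gradient to report.

**Lemma 1.** For any feasible point of (4), there are centered maps $\Phi_i:\mathcal Z\to\mathbb R^d$ and matrices $A_i$ such that
$$\max_{z,z'}|\Phi_i(z)-\Phi_i(z')|^2\le2\rho_i,\qquad \tfrac12\log\det(I+n_i\operatorname{Cov}\Phi_i)\le b_i,$$
$$\sum_in_iA_i\Phi_i=\psi,\qquad \sum_i\operatorname{tr}\bigl[A_i(I+n_i\operatorname{Cov}\Phi_i)A_i^\top\bigr]=\operatorname{tr}(\Psi J^{-1}\Psi^\top).$$

*Proof.* Put $Q_i=K_i(I-K_i)^{-1}$ and
$$\tilde\Phi_i=(Q_i/n_i)^{1/2}g,\qquad \tilde A_i=\sqrt{n_i}\,\Psi J^{-1}Q_i^{1/2}(I+Q_i)^{-1}.$$
These satisfy all four relations by substitution. Let the rows of $E_i$ be an orthonormal basis of the row space of $\tilde A_i$, which has dimension at most $d$. Take $\Phi_i=E_i\tilde\Phi_i$ and $A_i=\tilde A_iE_i^\top$, padded with zeros. The equalities persist because $A_iE_i=\tilde A_i$. The inequalities persist by contraction and eigenvalue interlacing. ∎

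### B. Two Encoders

Fix one client and a centered map $\Phi_0:\mathcal Z\to\mathbb R^d$, and let $Q=n\operatorname{Cov}\Phi_0$. The target is the Gaussian mechanism $\sum_j\Phi_0(z_j)+\mathcal N(0,I)$. Each encoder below uses a slightly corrected map $\Phi$, chosen to cancel its bias. Appendix A fixes the correction and all parameters.

The *codebook encoder* takes $\Phi$ close to $\Phi_0$.

1. **Projection.** Project $\sum_j\Phi(z_j)$ onto a fixed ellipsoid, obtaining $x$.
2. **Weighting.** Draw public codewords from $\mathcal N(0,I+Q)$. Weight each by the density ratio of $\mathcal N(x,I)$ to this law, truncated from above.
3. **Selection.** Sample a codeword in proportion to its weight and send its index.

This is a likelihood encoder [13]. Related samplers compress private mechanisms in [14]–[16]. Here we need to preserve the leading constants of the rate and of every Rényi divergence. We do so by making the normalizing sum nearly constant over the whole ellipsoid.

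The *sparsifying encoder* takes $\Phi$ close to $(I+Q)^{-1/2}\Phi_0$.

1. **Masking.** Compute each $\Gamma\Phi(z_j)$, at a rate $s$ of order $\min\{1,b/d\}$.
2. **Clipping.** Clip each vector to norm $6\sqrt{s\rho}$, add them, and divide by $\sqrt s$.
3. **Perturbing.** Add $\mathcal N(0,72I)$ and round each coordinate to an adjacent integer without bias. Send the result, or zero if it is too long.

The $\sqrt s$ clipping rule is from [1]. Rotation before randomized rounding is as in [17].

**Theorem 1.** Let $\rho\in(0,1]$, $b\ge1$ and $\ell=\log(endb/\rho)$, and assume $b\ge\ell^2$. Suppose that
$$\max_{z,z'}|\Phi_0(z)-\Phi_0(z')|^2\le2\rho,\qquad\tfrac12\log\det(I+Q)\le b .$$
For each encoder, the server can compute a vector $T$ with $\mathbb E_P[T\mid z_j=z]=\Phi_0(z)$ for all $j,z$. Moreover:

(a) The codebook encoder sends at most $b+C\ell\sqrt b$ nats, is $(1+C/b)\rho$-zCDP, and has $\operatorname{Cov}_PT\preceq(1+C/b)(I+Q)$.

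(b) The sparsifying encoder sends at most $Cb$ nats, is $\rho$-zCDP, and has $\operatorname{Cov}_PT\preceq C(I+Q)$.

The length and privacy guarantees hold for every dataset, with the public randomness revealed.

The proof is in Appendix A.

## V. Optimal Trade-off and Scheduling Policy

### A. Converse Analysis

**Theorem 2.** For every admissible protocol and every $M$, the Fisher information of $Y$ about $\theta$ at $\theta=0$ equals $\sum_cn_cK_c$. Here, for each client $c$ of type $i$, we have $n_c=n_i$ and
$$K_c\in\mathcal K(n_i,e^{C\nu}\rho_i,e^{C\nu}b_i)\subseteq e^{C\nu}\mathcal K_i .$$

The proof is in Appendix B.

The theorem has a rate–distortion meaning. Take any vector statistic of one record with covariance $\Sigma\succ0$. Let $\Delta$ be the error covariance of the posterior mean, given $Y$, of its average over the client's $n$ records. Then $n\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ is a compression of $I-K_c$ to a subspace, so interlacing gives
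$$b\ \ge\ e^{-C\nu}\cdot\frac12\log\frac{\det(\Sigma/n)}{\det\Delta}.$$
Apart from $e^{-C\nu}$, this is the bound for a Gaussian source. Without privacy, the Gaussian is the hardest source with a given covariance. When $\nu$ is small, every source is essentially as hard.

### B. The Optimal Accuracy

**Theorem 3 (main result).** There are absolute constants $C,c_0>0$ such that the following hold in the model of Section III, under Assumption 1.

(a) $\displaystyle\lim_{r\to\infty}\liminf_{M\to\infty}\mathcal R_M(r)\ge e^{-C\nu}V$.

(b) If $\omega\le c_0$, then $\limsup_{M\to\infty}\mathcal R_M(r)\le(1+C\omega)V$ for every $r$. This is attained by two-round protocols that do not depend on $P$.

(c) If $\omega\le c_0$, such protocols using the sparsifying encoder attain $CV$.

Hence the asymptotic local minimax risk is $(1+o(1))V$ as $\nu,\omega\to0$, uniformly over losses, distributions and alphabets.

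The proof is in Appendix C. We note several consequences and restrictions.

- When $\nu\le1$ and $\omega\le c_0$, no combination of top-$k$ selection, error feedback, local training and adaptive scheduling beats preconditioned random sparsification by more than an absolute constant in this risk.
- The sharp regime allows models much larger than the local datasets. An example is $\rho=\log^{-2}n$, $d=n^{10}$ and $\log^3n\le b\le n$. For fixed $\rho_i\le1$ and $\omega\le c_0$, the bounds still agree within $\exp(O(\sqrt{\log\max_i en_i}))$.
- Some restriction on $\rho$ is necessary. Take $f=\frac12|w-z|^2$, $z$ uniform on the $2d$ signed basis vectors, $n=1$ and $\rho=b=\log(2d)$. Randomized response with $\epsilon=\log(2d)$ has risk at most $9$. Theorem 4 below gives $V\ge d/(2\log(2d))$.

### C. Optimal Wireless Resource Allocation

Constraint (2) is jointly convex in $(K,b)$, and the capacity of a Gaussian link is concave in its airtime and energy. Optimizing $V$ over these resources is therefore a convex problem. In one natural case it has an explicit solution.

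**Theorem 4.** Suppose that $|\psi|=G>0$ on $\mathcal Z$, that $\psi$ and $-\psi$ have the same law, and that $\operatorname{Cov}\psi=(G^2/d)I$. For any $\rho_i>0$ and $b_i\ge0$, not all $b_i$ zero,
$$V=\frac{G^2}{\sum_in_i\kappa_i},\qquad \kappa_i=\min\Bigl\{\frac{n_i\rho_i}{2d+n_i\rho_i},\ 1-e^{-2b_i/d}\Bigr\}.$$
If type $i$ has link rate $R_i>0$, then under an airtime constraint $\sum_ib_i/R_i\le t_0$ with $t_0>0$, the value $V$ is minimized by
$$b_i=\frac d2\min\Bigl\{\bigl[\log(\mu n_iR_i)\bigr]_+,\ \log\Bigl(1+\frac{n_i\rho_i}{2d}\Bigr)\Bigr\}.$$
The level $\mu$ is raised until the airtime is exhausted or every cap is reached.

The proof is in Appendix D.

In this case a client is worth $n_i\kappa_i$ unprotected records. Its cap is at most $n_i\rho_i/4$ nats for the whole training run, whatever the model size. The formula is the same for dense sign gradients and for gradients with one nonzero entry. It gives the true risk whenever the types that receive airtime lie in the sharp regime of Theorem 3.

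## VI. Conclusions

We have identified the many-client accuracy limit of private FL on orthogonal links, with its leading constant, for small privacy budgets and bit budgets above a squared logarithm. The limit is a convex program, and preconditioned random sparsification attains it within an absolute constant.

Theorem 3 lets $M$ grow with the problem fixed, and it does not bound how large $M$ must be. The program has the dimension of the alphabet, the codebook is exponentially large, and the bias correction is a fixed point. Efficient versions remain open. So does the sharp constant at moderate privacy budgets, such as those in the experiments of [1].

## Appendix

### A. Analysis of the Encoders

Put
$$K=Q(I+Q)^{-1},\quad k=\operatorname{tr}K\le2b,\quad\gamma=\frac{\rho}{nb},\quad\lambda=C_1\ell,\quad\beta=e^{-\lambda},\quad t=C_0\lambda\sqrt{k+\lambda^2}.$$
We choose the absolute constant $C_0$ large, and then $C_1$ large. Since $\beta=(\rho/(endb))^{C_1}$, each fixed polynomial in $n,d,b,\lambda$ occurring below, multiplied by $\sqrt\beta$, is then at most $\gamma/2$. Also $t\le C\ell\sqrt b$, because $b\ge\ell^2$.

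For a centered map $\Phi_*$, let $\mathcal B(\Phi_*)$ be the set of centered maps $\Phi$ with $\max_z|\Phi(z)-\Phi_*(z)|\le\gamma$.

**Lemma 2 (bias correction).** Let $T_\Phi$ be the output of an encoder run with $\Phi\in\mathcal B(\Phi_*)$. Suppose $a_\Phi(z)=\mathbb E[T_\Phi\mid z_1=z]$ is continuous in $\Phi$ and $|a_\Phi(z)-\Phi(z)|\le\gamma/2$ for all $z$. Then $a_\Phi-\mathbb Ea_\Phi=\Phi_*$ for some $\Phi\in\mathcal B(\Phi_*)$.

*Proof.* The continuous map $\Phi\mapsto\Phi_*+\Phi-(a_\Phi-\mathbb Ea_\Phi)$ sends the compact convex set $\mathcal B(\Phi_*)$ into itself. Brouwer's theorem gives a fixed point. ∎

**Lemma 3 (concentration).** Let $v_j=(I+Q)^{-1/2}\Phi_0(z_j)$. Conditionally on any value of one record, $|\sum_jv_j|\le\sqrt{k+t}-1$ with probability at least $1-\beta$.

*Proof.* We have $|v_j|\le2$ and $\operatorname{Cov}v_j=K/n$. Let $S_j=v_1+\dots+v_j$ and $a=\sqrt{k+t/2}$. For large $C_0$ we have $a\ge1$ and $t/a\ge64\lambda$.

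Stop the martingale $|S_j|^2-jk/n$ when $|S_j|$ first exceeds $a$. Its increments are at most $8a$ in absolute value. Its total conditional variance is at most $8a^2+8k\le16a^2$. Freedman's inequality [18] gives
$$\Pr\{\max_j|S_j|>a\}\le\exp\Bigl(-\frac{(t/2)^2}{2(16a^2+4at)}\Bigr)\le\beta .$$
Apply this to the $n-1$ unconditioned records. The last record adds at most $2$, and $a+3\le\sqrt{k+t}$. ∎

#### 1) The codebook encoder

Let $\Phi\in\mathcal B(\Phi_0)$ and $X=\sum_j\Phi(z_j)$. Let $x$ be the Euclidean projection of $X$ onto
$$\mathcal E=\{x:x^\top(I-K)x\le k+t\}.$$
Since $n\gamma\le1$, Lemma 3 shows that $x=X$ with probability at least $1-\beta$, given any one record. Both $|x|$ and $|x-X|$ are always at most $|X|\le3n$.

*Truncation.* Let $\Lambda_x$ be the density of $\mathcal N(x,I)$ relative to $\mathcal N(0,I+Q)$. For $\xi\sim\mathcal N(0,I)$,
$$\log\Lambda_x(x+\xi)=\tfrac12\log\det(I+Q)+\tfrac12x^\top(I-K)x+x^\top(I-K)\xi-\tfrac12\xi^\top K\xi .$$
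The third term is Gaussian with variance at most $k+t$. By [19, Lemma 1], $\xi^\top K\xi\ge k-2\sqrt{k\lambda}$ with probability at least $1-\beta$. Set $\log B=b+t/2+3\sqrt{(k+t)\lambda}$. Then, under $\mathcal N(0,I+Q)$,
$$\mathbb E[\Lambda_x\mathbf 1\{\Lambda_x>B\}]\le2\beta\qquad(x\in\mathcal E).\tag{6}$$
Use the weights $\tilde\Lambda_x=\min\{\Lambda_x,B\}$ and $N=\lceil B\beta^{-3}\rceil$ independent codewords $y_1,\dots,y_N$. The message length is $\log N\le b+C\ell\sqrt b$.

*Uniform normalization.* Put $Z(x)=N^{-1}\sum_m\tilde\Lambda_x(y_m)$. Let $\mathcal G$ be the event that $|Z(x)-1|\le4\beta$ for all $x\in\mathcal E$. We claim that $\Pr(\mathcal G^c)\le2\beta$.

For fixed $x$, (6) gives $\mathbb EZ(x)\in[1-2\beta,1]$. Bernstein's inequality gives
$$\Pr\{|Z(x)-\mathbb EZ(x)|>\beta\}\le2e^{-N\beta^2/(3B)}\le2e^{-1/(3\beta)} .$$
Let $\Omega^2=e^{2b}(k+t+dN/\beta)$. Since $\|I+Q\|\le e^{2b}$, all points of $\mathcal E$ have norm at most $\Omega$. By Markov's inequality, so do all codewords with probability at least $1-\beta$. In that case each $\log\tilde\Lambda_x(y_m)$ is $2\Omega$-Lipschitz on $\mathcal E$. There is a $\beta/(2\Omega)$-net of $\mathcal E$ with log-cardinality at most $Cd(b+\lambda^2)\le1/(6\beta)$. A union bound over this net proves the claim.

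On $\mathcal G$, the client sends $m$ with probability $\tilde\Lambda_x(y_m)/(NZ(x))$, and $T_\Phi=y_m$. Otherwise it sends a fixed index, and $T_\Phi=0$. The event $\mathcal G$ depends neither on the data nor on $\Phi$.

*Privacy.* Projection is nonexpansive. Hence neighboring datasets give points with $\frac12|x-x'|^2\le\rho':=\rho+5\gamma$. Considering separately whether $\Lambda_{x'}$ exceeds $B$, we get
$$\tilde\Lambda_x^\alpha\tilde\Lambda_{x'}^{1-\alpha}\le\Lambda_x^\alpha\Lambda_{x'}^{1-\alpha}+\Lambda_{x'}\mathbf 1\{\Lambda_{x'}>B\}.$$
The divergence between the two joint laws of codebook and index therefore satisfies
$$e^{(\alpha-1)D_\alpha}\le2\beta+\frac{(1+4\beta)^{\alpha-1}}{(1-4\beta)^\alpha}\bigl(e^{\alpha(\alpha-1)\rho'}+2\beta\bigr)\le e^{\alpha(\alpha-1)\rho'+C\alpha\beta}.$$
For $\alpha\ge1+\sqrt\beta$, this gives $D_\alpha\le\alpha(\rho'+C\sqrt\beta)$. For smaller $\alpha$, use $D_\alpha\le D_{1+\sqrt\beta}$. The zCDP parameter is thus at most $\rho+C\gamma\le(1+C/b)\rho$.

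*Moments.* Given $x$, the law of $T_\Phi$ restricted to $\mathcal G$ has a density $h$ relative to $\mathcal N(x,I)$. It satisfies $0\le h\le1+5\beta$ and $1-2\beta\le\int h\le1$. Hence $\int(h-1)^2\le9\beta$, and
$$|\mathbb E[T_\Phi\mid x]-x|\le3\sqrt\beta+2\beta|x|,\qquad \mathbb E[T_\Phi T_\Phi^\top\mid x]\preceq(1+5\beta)(I+xx^\top).$$
It follows that $|a_\Phi(z)-\Phi(z)|\le3\sqrt\beta+9n\beta\le\gamma/2$. Since $\|n\operatorname{Cov}\Phi-Q\|\le4n\gamma\le4/b$, we also have
$$\mathbb ET_\Phi T_\Phi^\top\preceq(1+5\beta)(I+n\operatorname{Cov}\Phi+9n^2\beta I)\preceq(1+C/b)(I+Q).$$
Dominated convergence makes $a_\Phi$ continuous in $\Phi$. Choose $\Phi$ by Lemma 2 and set $T=T_\Phi-\mathbb E_PT_\Phi$. The encoder is symmetric in the records, so part (a) follows.

#### 2) The sparsifying encoder

Now let $\Phi\in\mathcal B((I+Q)^{-1/2}\Phi_0)$, so that $|\Phi(z)|\le3\sqrt\rho$. Again write $X=\sum_j\Phi(z_j)$, and take $m=\min\{d,\lceil2(b+\lambda^2)\rceil\}$.

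The scaled clipped sum has sensitivity $12\sqrt\rho$. Noise of variance $72$ therefore gives $\rho$-zCDP for every $\Gamma$. Replace the rounded vector $u\in\mathbb Z^m$ by zero if $|u|^2>C_2(b+\lambda^2)$, where $C_2$ is a large absolute constant. Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$, the number of possible messages is at most
$$2^me^{C_2(b+\lambda^2)}\le e^{Cb}.$$
Set $T_\Phi=s^{-1/2}\Gamma^\top u$.

Without clipping or replacement, the output would be
$$T^\circ=s^{-1}\Pi X+s^{-1/2}\Gamma^\top\zeta,\qquad\Pi=\Gamma^\top\Gamma .$$
Here $\zeta$ is the noise plus the rounding error. Given $X$ and $\Gamma$, it is centered with covariance at most $73I$. Thus $\mathbb E[T^\circ\mid X]=X$.

For a unit vector $x$, rotational symmetry gives $\mathbb E\Pi xx^\top\Pi=a\,xx^\top+a'(I-xx^\top)$. The first coefficient is a beta moment, $a=m(m+2)/(d(d+2))\le3s^2$. Taking traces gives $a'\le2s^2/m$. Also $\mathbb EXX^\top\preceq5I$ and $\mathbb E|X|^2\le\min\{5d,2b+4\}\le Cm$. Therefore
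$$\mathbb ET^\circ T^{\circ\top}\preceq3\,\mathbb EXX^\top+\bigl(2\mathbb E|X|^2/m+73\bigr)I\preceq CI .$$

Condition on one record. Apply (1) to $X$ and to each $\Phi(z_j)$. Lemma 3 bounds $|X|^2$ by $k+t\le C(b+\lambda^2)$, and a Gaussian tail bound gives $|\zeta|^2\le C(m+\lambda)$. Each of these bounds fails with probability at most $\beta$. Hence $T_\Phi\ne T^\circ$ with probability at most $(n+3)\beta$.

We always have $|T_\Phi|^2\le Cd(b+\lambda^2)$. Given the data, $\mathbb E|T^\circ|^2\le Cdn^2$. By Cauchy–Schwarz and the choice of $\beta$,
$$|a_\Phi(z)-\Phi(z)|\le\gamma/2,\qquad\mathbb ET_\Phi T_\Phi^\top\preceq CI .$$
Clipping is continuous and is followed by Gaussian smoothing, so $a_\Phi$ is continuous in $\Phi$. Apply Lemma 2 and set $T=(I+Q)^{1/2}(T_\Phi-\mathbb E_PT_\Phi)$. This proves part (b). ∎

### B. The Fisher Information Converse

*Reduction to one client.* Let $S_c$ be the sum of $g$ over the records of client $c$, and let $T_c=\mathbb E[S_c\mid Y]$. The score of $Y$ is $\sum_cT_c$. For $c\ne c'$, conditional independence gives $\mathbb ET_cT_{c'}^\top=\mathbb ES_cS_{c'}^\top=0$. The Fisher information is therefore $\sum_cn_cK_c$, where $K_c=\operatorname{Cov}(T_c)/n_c$ and $0\preceq K_c\preceq I$. This decomposition is standard; see [10].

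Fix a client and drop its index. It suffices to take $\nu=\sqrt{\rho\log(en/\rho)}$, so that $\rho\le\sqrt\rho\le\nu$. Let the client secretly permute its records at random before the protocol starts. This preserves privacy and the law of $(S,Y)$, and it cannot increase the mutual information. We may thus assume symmetry in the records. Since $\operatorname{Cov}(T,S)=nK$ and $g$ spans the centered functions,
$$\operatorname{Cov}(T,g(z_j))=K,\qquad\mathbb E[T\mid z_j]=Kg(z_j).\tag{7}$$

*Two consequences of privacy.* Fix $j$ and put $Y_j=(Y,z_1,\dots,z_{j-1})$. Let $p_z$ be its law given $z_j=z$, let $\bar p$ be its marginal law, and let $L_z=dp_z/d\bar p$. Joint convexity bounds both $D_\alpha(p_z\|p_{z'})$ and $D_\alpha(p_z\|\bar p)$ by $\rho\alpha$.

Markov's inequality with $\alpha=2\nu/\rho$ gives $\bar p\{L_z>e^{4\nu}\}\le e^{-4\nu^2/\rho}\le(\rho/n)^4$. Also $\mathbb E_{\bar p}L_z^4\le e^{12}$. By Cauchy–Schwarz,
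$$\mathbb E_{\bar p}\bigl[L_z^2\mathbf 1\{L_{z'}>e^{4\nu}\}\bigr]\le C(\rho/n)^2\qquad\text{for all }z,z'.\tag{8}$$

Pinsker's inequality bounds the total variation between $p_z$ and $p_{z'}$ by $\eta=\sqrt{\rho/2}$. Consider the reversible Markov kernel that draws $Y_j$ from $p_z$ and then redraws the record from its posterior. It contracts the oscillation of every function by the factor $\eta$. Its largest eigenvalue on centered functions is the squared maximal correlation of $z_j$ and $Y_j$. That squared correlation is therefore at most $\eta$. Note that $1/(1-\eta)\le e^{C\nu}$.

*Revealing records one at a time.* Rotate $g$ so that $K$ is diagonal. Consider a coordinate $q$ with eigenvalue $\kappa>0$. The variable
$$h_j=T^{(q)}-\kappa\sum_{l<j}g^{(q)}(z_l)$$
is a function of $Y_j$. By (7), its variance is $n\kappa-(j-1)\kappa^2$ and its covariance with $g^{(q)}(z_j)$ is $\kappa$. Their squared correlation is
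$$u_j=\frac{\kappa}{n-(j-1)\kappa}.$$
Hence $u_j\le\eta$ and $u_j\le\mathbb E\bigl(\mathbb E[g^{(q)}(z_j)\mid Y_j]\bigr)^2$. These correlations telescope:
$$\prod_{j=1}^n(1-u_j)=\prod_{j=1}^n\frac{n-j\kappa}{n-(j-1)\kappa}=1-\kappa .$$
This step is a discrete analogue of integrating the I-MMSE relation [20]. It shows that $K\prec I$. Using $-\log(1-u_j)\le u_j/(1-\eta)$ and summing over coordinates gives
$$-\log\det(I-K)\le\frac1{1-\eta}\sum_{j=1}^n\mathbb E\bigl|\mathbb E[g(z_j)\mid Y_j]\bigr|^2.\tag{9}$$

*The rate constraint.* Given $Y_j$, the record $z_j$ has probabilities $P(z)L_z$. Parseval's identity gives
$$|\mathbb E[g(z_j)\mid Y_j]|^2=\sum_zP(z)(L_z-1)^2 .$$
For $0\le x\le e^{4\nu}$, Taylor's theorem gives $(x-1)^2\le2e^{4\nu}(x\log x-x+1)$. Larger values are controlled by (8). Thus
$$\mathbb E|\mathbb E[g(z_j)\mid Y_j]|^2\le2e^{4\nu}I(z_j;Y_j)+C(\rho/n)^2 .$$
Independence and the chain rule give $\sum_jI(z_j;Y_j)=I(\mathcal D;Y)\le b$. Substituting in (9) and using $b\ge1$ yields $-\frac12\log\det(I-K)\le e^{C\nu}b$.

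*The sensitivity constraint.* We use a Hammersley–Chapman–Robbins argument, as in [9], after subtracting the linear effect of the other records. Take $j=n$ and $h=T-K\sum_{l<n}g(z_l)$. By (7),
$$\operatorname{Cov}h=nK-(n-1)K^2,\qquad\mathbb E[h\mid z_n=z]=Kg(z).$$
Put $v=g(z)-g(z')$, $a=(nI-(n-1)K)^{-1}v$ and $W=K(nI-(n-1)K)^{-1}$. Then
$$v^\top Wv=\mathbb E_{\bar p}[a^\top h\,(L_z-L_{z'})]=\operatorname{Var}(a^\top h).$$
Cauchy–Schwarz gives $v^\top Wv\le\mathbb E_{\bar p}(L_z-L_{z'})^2$. Split this expectation according to whether $L_{z'}\le e^{4\nu}$, and use (8):
$$v^\top Wv\le e^{4\nu}\chi^2(p_z\|p_{z'})+C\rho^2\le e^{4\nu}(e^{2\rho}-1)+C\rho^2\le2\rho e^{C\nu}.$$
The nonzero eigenvalues of $W$ are the numbers $u_n\le\eta$. Therefore
$$K(I-K)^{-1}=nW(I-W)^{-1}\preceq\frac{nW}{1-\eta}.$$
This proves (3) with budget $e^{C\nu}\rho$. The inclusion in Theorem 2 follows from (5). ∎

### C. The Local Minimax Risk

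In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on the problem and the budgets, which stay fixed as $M\to\infty$.

*Continuity.* At $P_\theta$, the score of one record is $g/(1+\theta^\top g)$. Its covariance tends to $I$ as $\theta\to0$, so its whitened version $g_\theta$ tends to $g$. Define $\mathcal K_{i,\theta}$ using $g_\theta$.

Constraint (2) bounds $\|K(I-K)^{-1}\|$ by $e^{2b_i}$. Replacing $g$ by $g_\theta$ therefore changes the left side of (3) by $o(1)$, uniformly in $K$. By (5),
$$\mathcal K_{i,\theta}\subseteq(1+o(1))\mathcal K_i,\qquad\mathcal K_i\subseteq(1+o(1))\mathcal K_{i,\theta}.\tag{10}$$
By compactness and the implicit function theorem, Assumption 1 holds near $P$, and $w^\star$ and $\Psi$ vary continuously. Applying (10) to any fixed feasible point gives
$$\limsup_{\theta\to0}V(P_\theta)\le V(P).\tag{11}$$

Finally, put $\Psi(w)=\mathbb E_P[\nabla f(w,z)g(z)^\top]$. Then
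$$\nabla F_\theta(w)=\nabla F_0(w)+\Psi(w)\theta.\tag{12}$$

*Lower bound.* Given a protocol, estimate $\Psi\theta$ by $\hat m=-\nabla F_0(\hat w)$. Assumption 1 implies $|w-w^\star|=O(|\nabla F_0(w)|)$ on $\mathcal W$. Since $\Psi(w)$ is Lipschitz, (12) gives
$$|\hat m-\Psi\theta|\le(1+O(|\theta|))\,|\nabla F_\theta(\hat w)|+O(|\theta|^2).\tag{13}$$

Fix a smooth density supported in the unit ball with finite Fisher information $J_0$. Rescale it to a prior on $|\theta|\le r/\sqrt M$. Let $J_Y(\theta)$ be the Fisher information of the transcript, whose likelihood is polynomial in $\theta$. The van Trees inequality [21] states that
$$\mathbb E|\hat m-\Psi\theta|^2\ge\operatorname{tr}\Bigl[\Psi\bigl(\mathbb EJ_Y(\theta)+MJ_0/r^2\bigr)^{-1}\Psi^\top\Bigr].\tag{14}$$

Apply Theorem 2 at each $P_\theta$ and use (10). Average over the prior and over the clients of each type. By convexity there are $\bar K_i\in\mathcal K_i$ such that
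$$\frac{\mathbb EJ_Y(\theta)}M+\frac{J_0}{r^2}\preceq e^{C\nu}\Bigl(\sum_in_i\bar K_i+\delta I\Bigr),\qquad\delta=o(1)+O(r^{-2}),$$
uniformly over protocols.

The convex set $\mathcal K_1$ contains a fixed positive multiple of $I$. Hence the matrix in parentheses is $1+O(\delta)$ times a feasible $J$ in (4). The right side of (14) is thus at least $e^{-C\nu}V/((1+O(\delta))M)$. Combining this with (13), and letting $M\to\infty$ and then $r\to\infty$, proves (a).

*Upper bound with a known center.* First allow the protocol to depend on $P$. Scale all budgets by $t=1-C'\omega$ for part (b), or by $t=1/C'$ for part (c), where $C'$ is a large absolute constant. By (5), the scaled program has a feasible point of value at most $(1+\omega)V/t$. Apply Lemma 1 to this point, and then Theorem 1 to each $\Phi_i$. For small $c_0$, the hypotheses of Theorem 1 hold and the encoders respect the original budgets.

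Let $T_i$ denote the decoded vector of a client of type $i$, and let $\bar T_i$ be the average over that type. Define
$$\hat m=\sum_iA_i\bar T_i,\qquad V'=\sum_i\mathbb E_P|A_iT_i|^2 .$$
Then $V'\le(1+C\omega)V$ in part (b), and $V'\le CV$ in part (c).

The likelihood ratio of one dataset under $P_\theta$ is $1+\theta^\top\sum_jg(z_j)+O(|\theta|^2)$, uniformly over datasets. The conditional means in Theorem 1 therefore give
$$\mathbb E_\theta\hat m=\sum_in_iA_i\mathbb E_P[\Phi_ig^\top]\theta+O(|\theta|^2)=\Psi\theta+O(|\theta|^2).$$
The same expansion changes second moments by a factor $1+O(|\theta|)$. Since clients encode independently,
$$\mathbb E_\theta|\hat m-\Psi\theta|^2\le(1+O(|\theta|))V'/M+O(|\theta|^4).$$
By Cauchy–Schwarz, these remainders depend on the encoders only through an upper bound on $V'$.

Suppose $|\theta|\le M^{-1/3}$. Project $\hat m$ onto the ball of radius $M^{-0.3}$ about zero. For large $M$ this ball contains $\Psi\theta$, so the error does not increase. Output the projection of $w^\star-H^{-1}\hat m$ onto $\mathcal W$. By (12) and Taylor's theorem, $\nabla F_\theta(\hat w)=\Psi\theta-\hat m+O(M^{-0.6})$. Hence
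$$\sup_{|\theta|\le M^{-1/3}}M\,\mathbb E_\theta|\nabla F_\theta(\hat w)|^2\le V'+o(1).\tag{15}$$
The remainder is uniform over centers near $P$, where $V'$ is bounded by (11).

*Removing knowledge of the center.* In a first round, divide $\lceil M^{0.9}\rceil$ clients of type 1 evenly among the symbols of $\mathcal Z$. Each reports whether its first record equals its symbol, using binary randomized response with $\epsilon=\sqrt{2\rho_1}$. It then stays silent. This respects both budgets.

Debias the answers and project onto the simplex to obtain $\hat P$. By Hoeffding's inequality, $\hat P$ is within $M^{-0.4}$ of the true distribution, except with probability $\exp(-\Omega(M^{0.1}))$.

In the second round, the other clients run the preceding protocol with center $\hat P$. If $\hat P$ lacks full support or violates Assumption 1, the server instead outputs any point of $\mathcal W$. Each client sends at most one message, and its guarantees hold for every $\hat P$. The protocol is therefore admissible.

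The loss is bounded on $\mathcal W$, so the exceptional event contributes $o(1/M)$. Otherwise (15) applies at $\hat P$, with $(1-o(1))M$ clients per type. Together with (11), this proves (b) and (c). ∎

### D. Solution of the Resource Allocation

Choose the first $d$ coordinates of $g$ to be $g_0=\sqrt d\,\psi/G$. Then $\Psi=(G/\sqrt d)[\,I_d\ \ 0\,]$.

The matrices $K_i=\operatorname{diag}(\kappa_iI_d,0)$ satisfy (2) and (3), because $|g_0(z)-g_0(z')|^2\le4d$. For one type with $b_i>0$, mix in a vanishing feasible multiple of $I$ to make $J$ invertible. This shows that $V\le G^2/\sum_in_i\kappa_i$.

Conversely, take feasible $K_i$, and let $\bar\kappa_i$ be the mean of the first $d$ diagonal entries of $K_i$. For convex $\varphi$, the spectral theorem and Jensen's inequality give
$$\sum_{q\le d}\varphi(K_i)_{qq}\ge d\,\varphi(\bar\kappa_i).$$
With $\varphi(x)=-\log(1-x)$, constraint (2) yields $\bar\kappa_i\le1-e^{-2b_i/d}$.

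By symmetry, we can couple $z,z'\sim P$ so that $\psi(z')=-\psi(z)$. The vector $v=g(z)-g(z')$ then satisfies $\mathbb E[v\,g_0(z)^\top]=2[\,I_d\ \ 0\,]^\top$. Hence $\mathbb Evv^\top\succeq4\operatorname{diag}(I_d,0)$. Averaging (3) and taking $\varphi(x)=x/(1-x)$ gives
$$\frac{4d\,\bar\kappa_i}{1-\bar\kappa_i}\le2n_i\rho_i .$$
Thus $\bar\kappa_i\le\kappa_i$. The same Jensen argument, applied to $J$ with $\varphi(x)=1/x$, gives $\operatorname{tr}(\Psi J^{-1}\Psi^\top)\ge G^2/\sum_in_i\bar\kappa_i$. This proves the formula for $V$.

It remains to maximize the concave function $\sum_in_i\kappa_i$ under the airtime constraint. The $i$-th term is constant once $b_i\ge\frac d2\log(1+n_i\rho_i/(2d))$. Below this cap, its derivative per unit of airtime is $(2/d)n_iR_ie^{-2b_i/d}$. The Karush–Kuhn–Tucker conditions equalize these derivatives among the types strictly between zero and their caps. This gives the stated allocation. ∎
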